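# Error Feedback Desynchronizes Top-$S$ Supports: The Sparsity of Aggregated Gradients in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much the supports of sparsified gradients overlap across devices that accumulate their residuals. The overlap controls the sparsity of the vector that a parameter server must recover when it aggregates compressed gradients before estimating them. We consider Gaussian gradients with inter-device correlation $\rho$, long blocks, and a sparsification ratio $p$. We prove that, uniformly in $p$ and $\rho\in[0,1]$, the steady-state fraction of its support that a device shares with another is of order
$$p^{\pi/(2\arccos(-\rho))}+\frac{p}{p+\sqrt{1-\rho}}.$$
Thus, for every fixed $\rho<1$, the overlap is $\mathcal O(\sqrt p)$. We also find the exact transition to coinciding supports. When $1-\rho\ll p\ll1$, the overlap is asymptotic to $p/(p+\theta\sqrt{1-\rho})$, where $\theta\approx2.10$ is $16\sqrt2/\pi^2$ times Catalan's constant. The supports therefore coincide asymptotically only if $1-\rho\ll p^2$, whereas $1-\rho\ll1/\log(1/p)$ suffices without accumulation. Finally, we show that batching the transmissions restores the overlap whenever $\rho\to1$, at no first-order cost in residual energy.

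## I. Introduction

In federated learning, devices train a common model by repeatedly sending gradients to a parameter server (PS). A standard way to shorten these messages is top-$S$ sparsification with error feedback [2]–[4]. Each device sends only its $S$ largest entries and carries the others over to the next iteration.

Several systems need the *sum* of the sparsified gradients to be sparse as well. One example is the aggregate-and-estimate strategy of FedQCS, due to Oh, Lee, Jeon, and Poor [1]. There the PS adds the quantized projections from a group of devices and solves a single compressed sensing problem for the group. Over-the-air aggregation [5] and sparse all-reduce [6] have the same need. For $K$ devices, the sum may have anywhere from $S$ to $KS$ non-zero entries. This growth is identified in [1] as the source of an accuracy–complexity trade-off, but it is not quantified.

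Existing studies measure the growth or design around it. The densification of the sum is documented in [6], and it remains a concern in recent systems [9]. Common supports are enforced in [7], [8]. In [7], the residuals of different workers are observed to be similar, and the analysis assumes a minimal overlap between local and global supports. To our knowledge, no earlier work derives the overlap under error feedback from the correlation of the gradients. This leaves a basic question: *how similar must the gradients be for the devices to select the same entries?*

In this paper, we answer this question for Gaussian gradients. Our contributions are the following.

- We locate the transition between coinciding and disjoint supports at $1-\rho\asymp p^2$, and we compute its limiting profile exactly (Theorem 1). The proof rests on an exact balance identity for a phase attached to each residual.
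- We determine the overlap up to absolute constants for all $p\in(0,1)$ and $\rho\in[0,1]$ (Theorem 2).
- We deduce when the aggregated vector has about $S$ non-zero entries and when it has about $KS$ (Corollary 1).
- We show that, for strongly correlated gradients, batching recovers the overlap that error feedback destroys (Corollary 2).

*Notation:* We write $x_+=\max(x,0)$, and $G$ denotes a standard Gaussian variable. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, with any further dependence shown by a subscript. The relation $A\asymp B$ means $cB\le A\le CB$. Catalan's constant is $C_{\rm Cat}=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$.

## II. System Model

We consider one block of $N$ entries and one group of $K\ge2$ devices, which sparsify as in [1].

**Operations at the wireless devices:** At iteration $t$, device $k$ obtains a gradient ${\bf G}_k^{(t)}\in\mathbb R^N$ and forms
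$$\bar{\bf g}_k^{(t)}={\bf G}_k^{(t)}+{\bf\Delta}_k^{(t)},\qquad {\bf\Delta}_k^{(1)}={\bf 0}.$$
Let $\mathcal S_k^{(t)}$ index the $S$ entries of $\bar{\bf g}_k^{(t)}$ with the largest magnitudes. The vector ${\bf g}_k^{(t)}$ keeps these entries and is zero elsewhere. The device stores ${\bf\Delta}_k^{(t+1)}=\bar{\bf g}_k^{(t)}-{\bf g}_k^{(t)}$ and transmits a quantized $M$-dimensional projection of ${\bf g}_k^{(t)}$. As in [1], projection and quantization errors do not enter the residual.

**Operations at the parameter server:** The PS estimates $\sum_k w_k{\bf g}_k^{(t)}$ for given weights $w_k>0$. Under the assumption below, the support of this vector is almost surely $\bigcup_k\mathcal S_k^{(t)}$. Even with this set known and no quantization, recovering a general vector supported on it requires $M\ge|\bigcup_k\mathcal S_k^{(t)}|$.

*Assumption 1:* For some $\rho\in[0,1]$,
$${\bf G}_k^{(t)}=\sqrt\rho\,{\bf Z}_0^{(t)}+\sqrt{1-\rho}\,{\bf Z}_k^{(t)},$$
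where all ${\bf Z}_k^{(t)}$, $k\ge0$, $t\ge1$, are independent $\mathcal N({\bf 0},{\bf I}_N)$ vectors.

This is a stylized model of gradients dominated by fluctuations, part of which the devices share. It omits persistent means and the dependence of the gradients on the model updates. Since sparsification is blockwise and scale-invariant, different blocks may have different variances and correlations.

## III. Performance Analysis

In this section, we first reduce the system to a Markov chain for a single entry. We then characterize the support overlap and the sparsity of the aggregated vector.

### A. Large-Block Limit

For a threshold $\tau>0$, consider the chain on $[-\tau,\tau]^K$ with one-step transition
$$Y_k=X_k+G_k,\qquad X_k^+=Y_k\,\mathbf 1\{|Y_k|\le\tau\}.\tag{1}$$
Here the $G_k$ are standard Gaussian with pairwise correlation $\rho$, independent of the past. We say that device $k$ *sends* when $|Y_k|>\tau$.

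**Proposition 1:** For each $p\in(0,1)$ there is a threshold $\tau=\tau(p)\le p^{-1/2}$ for which (1) has a unique stationary law, and under this law $\mathbb P(|Y_k|>\tau)=p$. Under Assumption 1, let $N\to\infty$ with $S/N\to p$ (limits in probability), and then let $t\to\infty$. Then
$$\frac{|\mathcal S_1^{(t)}\cap\mathcal S_2^{(t)}|}{S}\to\omega(p,\rho)\triangleq\frac{\mathbb P(|Y_1|>\tau,\,|Y_2|>\tau)}p,$$
$$\frac{|\bigcup_k\mathcal S_k^{(t)}|}{S}\to u_K\triangleq\frac{\mathbb P(\max_k|Y_k|>\tau)}p,$$
and $\|{\bf\Delta}_k^{(t)}\|^2/N\to\mathbb EX_k^2$. Moreover, for every bounded measurable $f$,
$$\mathbb E[f(X_1)f(X_2)]\ge(\mathbb Ef(X_1))^2,\qquad \mathbb E[f(Y_1)f(Y_2)]\ge(\mathbb Ef(Y_1))^2.\tag{2}$$

*Proof:* Run (1) from zero with time-dependent thresholds $\tau_t$ chosen so that $\mathbb P(|Y_k^{(t)}|>\tau_t)=p$. Apply this ideal rule to every entry, using the actual gradients.

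Suppose that the ideal and actual residuals agree outside $o(N)$ entries at iteration $t$. The ideal rule selects $pN+o(N)$ entries by the law of large numbers. On the entries where the residuals agree, the two selected sets are nested, so they differ in $o(N)$ entries overall. By induction, the agreement holds for every fixed $t$. The exceptional entries carry $o(N)$ energy, because each residual entry is bounded by the sum of the absolute values of its past gradients.

For $x\ge0$,
$$\mathbb P(|X_k^{(t+1)}|>x)=\big(\mathbb P(|X_k^{(t)}+G|>x)-p\big)_+,$$
and $\mathbb P(|y+G|>x)$ is non-decreasing in $|y|$. Hence $|X_k^{(t)}|$ increases stochastically in $t$, and $\tau_t$ is non-decreasing. The inequalities
$$\mathbb E(X_k^{(t)})^2\le\mathbb E(X_k^{(t+1)})^2\le\mathbb E(X_k^{(t)})^2+1-p\tau_t^2$$
give $\tau_t\uparrow\tau\le p^{-1/2}$.

From any state, all devices send with probability at least $\mathbb P(\min_kG_k>2\tau)>0$. The kernel (1) is therefore a strict contraction in total variation. The time-$t$ kernels converge to it uniformly, so the ideal laws converge in total variation to its stationary law. Finally, the ideal devices are conditionally independent and identically distributed given the common noise. Jensen's inequality gives (2) at each $t$, and hence in the limit. ∎

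### B. Support Overlap Analysis

Our first theorem describes the regime of nearly identical gradients.

**Theorem 1:** If $p\to0$ and $(1-\rho)/p\to0$, then
$$\omega(p,\rho)=(1+o(1))\,\frac{p}{p+\theta\sqrt{1-\rho}},\qquad\theta=\frac{16\sqrt2\,C_{\rm Cat}}{\pi^2}\approx2.10.\tag{3}$$

*Proof:* See Appendix B. ∎

Theorem 1 shows that agreement between the supports is very fragile. For $p=1\%$ and $\rho=0.9999$, the leading term of (3) is only $0.32$.

The scale $p^2$ has the following informal explanation. Two synchronized devices miss their next joint transmission of an entry with probability of order $\sqrt{(1-\rho)/p}$. After a miss, they overshoot the threshold by different amounts, so their offset is of order one however small $1-\rho$ is. The offset then performs a random walk on a circle of length about $p^{-1/2}$, and needs on average about $p^{-1/2}$ transmissions to return. The product of these two factors is $\sqrt{1-\rho}/p$.

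Our second theorem covers the whole parameter range.

**Theorem 2:** For all $p\in(0,1)$ and $\rho\in[0,1]$,
$$\omega(p,\rho)\asymp p^{\pi/(2\arccos(-\rho))}+\frac p{p+\sqrt{1-\rho}}.\tag{4}$$

*Proof:* See Appendix C. ∎

For fixed $\rho<1$, the first term gives the order of the overlap. Its exponent decreases from $1$ to $1/2$ as $\rho$ increases from $0$ to $1$.

**Remark 1 (Comparison to Sparsification Without Error Feedback):** If the residuals are discarded, the overlap is a bivariate Gaussian tail probability divided by $p$. It equals $p^{(1-\rho)/(1+\rho)+o(1)}$ for fixed $\rho$ [15], and it tends to one when $(1-\rho)\log(1/p)\to0$ [16]. Since $\arccos(-\rho)\le\frac\pi2(1+\rho)$, error feedback strictly increases the exponent for every $\rho\in(0,1)$. Table I lists some values.

**Table I.** Exponent of $p$ in the overlap.

| $\rho$ | $0$ | $0.5$ | $0.9$ | $0.99$ | $\uparrow1$ |
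|---|---|---|---|---|---|
| Without error feedback | $1$ | $0.333$ | $0.053$ | $0.005$ | $0$ |
| With error feedback | $1$ | $0.750$ | $0.584$ | $0.524$ | $1/2$ |

**Remark 2 (Relation to Existing Probabilistic Results):** The exponent $\pi/(2\alpha)$ for Brownian motion in a wedge of angle $\alpha$ goes back to Spitzer [11]. It also governs the passage times of correlated Brownian motions [12] and random walks in a fixed cone [13]. Those results concern a single passage. Theorem 2 concerns a steady state with resets, and it is uniform as the wedge degenerates.

The chain (1) resembles a set of integrate-and-fire neurons with shared input. A continuous-time pair of such neurons is treated by eigenfunction expansion in [10], but that model has no overshoot, which is the cause of (3). The alternation between exact agreement and long excursions is analogous to the sticky behavior studied in [14].

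### C. Sparsity of the Aggregated Vector

**Corollary 1:** For every $K$,
$$\frac K{1+(K-1)\omega}\le u_K\le1+(K-1)(1-\omega).\tag{5}$$
As $p\to0$ with $K\ge2$ fixed,
$$u_K\to1\iff\frac{1-\rho}{p^2}\to0,\qquad u_K\to K\iff\frac{1-\rho}{p^2}\to\infty.$$
Moreover, $u_K/K\to1$ whenever $1-\rho\ge p$ and $K=o(p^{-1/2})$.

*Proof:* The number of sending devices has mean $Kp$ and second moment $Kp(1+(K-1)\omega)$. The Cauchy–Schwarz inequality gives the lower bound in (5). Each device $k\ge2$ sends without device $1$ with probability $p(1-\omega)$, which gives the upper bound.

If $\sqrt{1-\rho}/p\to x\in[0,\infty]$, then $\omega\to1/(1+\theta x)$. This follows from Theorem 1 for finite $x$ and from Theorem 2 for $x=\infty$. Passing to subsequences in (5) proves both equivalences. For the last claim, Theorem 2 gives $\omega\le C\sqrt p$ when $1-\rho\ge p$. ∎

Hence, unless the gradients are almost identical, a group of $K=o(p^{-1/2})$ devices produces an aggregate with asymptotically as many non-zero entries as if the supports were disjoint.

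## IV. Batched Sparsification Strategy

In this section, we show that the lost overlap can be recovered without exchanging supports. Suppose that the devices accumulate at every iteration but transmit only at every $H$-th iteration, sending $HS$ entries. The average number of transmitted entries is unchanged. Infrequent sparse transmission is a known technique [17]. What we add is its effect on the overlap.

**Corollary 2:** Let $p\to0$ and $\rho\to1$ at arbitrary rates, and set $H=1+\lfloor(1-\rho)^{1/3}/p\rfloor$. Then the overlap of the batched strategy tends to one. Its residual energy per entry, averaged over a period, is $(1+o(1))/(6p)$, which is the same as without batching.

*Proof:* At the transmission times, the batched system is the original one with ratio $Hp$, scaled by $\sqrt H$. Since $Hp\to0$ and $\sqrt{1-\rho}/(Hp)\to0$, Theorem 1 gives $\omega(Hp,\rho)\to1$.

For the unbatched chain, stationarity and Lemma 1(a), (b) in Appendix A give
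$$6\,\mathbb EX_1^2+3=\mathbb EY_1^4-\mathbb EX_1^4=\mathbb E[Y_1^4;|Y_1|>\tau]=\frac{1+\mathcal O(\sqrt p)}p.$$
Applying this with ratio $Hp$, the period average of the batched energy is
$$H\,\frac{1+\mathcal O(\sqrt{Hp})}{6Hp}+\frac{H-1}2=\frac{1+\mathcal O(\sqrt{Hp})}{6p}.\qquad∎$$

A common round-robin support also gives full overlap, but its residual energy is asymptotic to $1/(2p)$. This factor of three is the familiar advantage of threshold sampling over periodic sampling [18]. Batching keeps that advantage while aligning the supports.

## V. Conclusion

We have determined the steady-state overlap of top-$S$ supports under error feedback for correlated Gaussian gradients. Accumulation tightens the similarity needed for common supports from $1-\rho\ll1/\log(1/p)$ to $1-\rho\ll p^2$. The results concern the model of Assumption 1, with the block length taken to infinity before the number of iterations, and we have not tested them on training data. Natural next steps are to treat finite blocks and gradients with persistent means or heavy tails.

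## Appendix A: Preliminary Estimates

Throughout the appendices, $K=2$, $\tau$ is larger than an absolute constant, and
$$\epsilon=1-\rho,\qquad\eta=\tau\sqrt\epsilon,\qquad a=\sqrt{(1+\rho)/2}.$$
Expectations without a subscript refer to the stationary chain.

### 1) One device

Let $W_n$ be a standard Gaussian walk started at $x\in[-\tau,\tau]$, and let $T=\min\{n:|W_n|>\tau\}$. Decomposing the stationary chain at its last transmission gives
$$\mathbb Ef(X_1)=p\,\mathbb E_0\sum_{n<T}f(W_n).\tag{6}$$

**Lemma 1:**

(a) The overshoot $|W_T|-\tau$ is stochastically dominated by $|G|$.

(b) We have $1/p=\tau^2+\mathcal O(\tau+1)$. For $q>1$, $\mathbb E_xT^{q/2}\le C_q(1+\tau-|x|)\tau^{q-1}$.

(c) For $|y|\le\tau$, both $\mathbb P(|X_1-y|\le1)$ and the density of $Y_1$ at $y$ are at most $Cp(1+\tau-|y|)$.

*Proof:* Part (a) follows from $\mathbb P(G>y+s\mid G>y)\le\mathbb P(|G|>s)$ for $y\ge0$.

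Wald's identity gives $\mathbb E_xT=\mathbb E_xW_T^2-x^2\le C\tau^2$, and (6) gives $p\,\mathbb E_0T=1$. This proves the first claim of (b), which holds for all $\tau>0$. The gambler's ruin estimate [19, Sec. 5.1] states that $\mathbb P_x(T>n)\le C(1+\tau-|x|)n^{-1/2}$. By the Markov property and the uniform bound on $\mathbb E_xT$, the right side may be multiplied by $Ce^{-cn/\tau^2}$. Summation proves the moment bound.

For (c), take $y\in[0,\tau]$. Stationarity gives
$$\mathbb E(G-|X_1-y|)_+=\mathbb E(Y_1-y)_+-\mathbb E(X_1-y)_+=\mathbb E[Y_1-y;Y_1>\tau]\le p(1+\tau-y).$$
This bounds $\mathbb P(|X_1-y|\le1)$. Convolving with the Gaussian density bounds the density of $Y_1$. Negative $y$ follows by symmetry. ∎

We use the following classical facts; see [20]–[22]. Let $O_y$ be the overshoot of a standard Gaussian walk from zero over a level $y\ge0$, so that $O_0$ is the ladder height. As $y\to\infty$, $O_y$ converges in law, and in all moments, to a variable $O$ with density $\mathbb P(O_0>x)/\mathbb EO_0$. Stone's renewal theorem [20] gives $|\mathbb EO_y-\mathbb EO|\le Ce^{-cy}$. The Wiener–Hopf factorization $|1-\mathbb Ee^{isO_0}|^2=1-e^{-s^2/2}$ gives
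$$|\mathbb Ee^{isO}|^2=\frac{1-e^{-s^2/2}}{s^2/2},\qquad\text{and hence}\qquad{\rm Var}(O)=\frac14.$$

Put $\mu=\mathbb EO$ and $\ell=\tau+\mu$. We define the *phase* $\psi$ as the expected sign of the next transmission:
$$\psi(x)=\begin{cases}\mathbb E_x\,{\rm sgn}(W_T),&|x|\le\tau,\\ {\rm sgn}(x),&|x|>\tau,\end{cases}\qquad\chi(x)=x-\ell\psi(x).$$
Both functions are odd, and both turn $W_{n\wedge T}$ into a martingale. Coupling two walks with the same increments shows that $\psi$ is non-decreasing. For $s\in[1/\sqrt2,1]$, let $\psi_s(x)=\mathbb E\psi(x+sG)$ and $\chi_s(x)=\mathbb E\chi(x+sG)$.

**Lemma 2:**

(a) For all real $x$, $|\chi(x)|+|\chi_s'(x)|\le Ce^{-c(\tau-|x|)}$ and $0\le\psi_s'(x)\le C/\tau$.

(b) The function $\psi$ is $C/\tau$-Lipschitz on $[-\tau,\tau]$, and $1-\psi(\tau)\asymp1/\tau$.

(c) As $\tau\to\infty$, $\mathbb E_0\chi(W_T)^2\to1/4$.

(d) For all real $x,y$, $(\psi(x)-\psi(y)-1)_+\le C(x-y-\tau)_+/\tau$.

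*Proof:* Set $O_y=-y$ for $y<0$, and let $m(y)=\mathbb EO_y-\mu$. The process $m(\tau-W_{n\wedge T})$ is a martingale. Its final value is $\chi(W_T)$ at an upper exit and $\mathcal O(e^{-c\tau})$ at a lower exit. Together with the reflected statement, this gives
$$\chi(x)=m(\tau-x)-m(\tau+x)+\mathcal O(e^{-c\tau}),\qquad|x|\le\tau.$$
Outside this interval, $|\chi(x)|\le|x|-\tau+\mu$. This proves the bound on $\chi$, and the formula $\chi_s'(x)=s^{-1}\mathbb E[G\chi(x+sG)]$ proves the bound on $\chi_s'$.

On $[-\tau,\tau]$ we have $\ell\psi(x)=x-\chi_1(x)$. Also, $\ell(1-\psi(\tau))=\mu+\chi(\tau)\to\mathbb EO_0>0$. This proves (b). Thus $\psi$ is $C/\tau$-Lipschitz apart from two jumps of size $\mathcal O(1/\tau)$, which bounds $\psi_s'$.

For (c), apply the same martingale argument to $v(y)=\mathbb E(O_y-\mu)^2$, which tends to $1/4$. By symmetry, $v(\tau)=\frac12\mathbb E_0\chi(W_T)^2+\frac18+o(1)$.

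For (d), only the case $y<0<x$ with $x-y\le2\tau$ needs proof. Suppose first that $x-y\le\tau$, and run walks from $x$ and $y$ with the same increments. Then $\psi(x)-\psi(y)$ is twice the probability that the upper walk exits upward and the lower walk exits downward. When the first of these exits occurs, the other walk is on the same side of zero as that exit. It then leaves on the opposite side with probability at most $1/2$. Hence $\psi(x)-\psi(y)\le1$.

Now let $x-y=\tau+w$ with $0<w\le\tau$. If $x\le\tau$, replace $x$ by $x-w$ and use (b). If $x>\tau$, then $\psi(x)-\psi(y)-1=\psi(-y)\le\psi(w)\le Cw/\tau$. ∎

### 2) Two devices

Let ${\bf W}_n=(W_{1,n},W_{2,n})$ be the pair of walks without resets, with exit times $T_1,T_2$. Define
$$\sigma=T_1\wedge T_2,\qquad h({\bf x})=\mathbb P_{\bf x}(T_1=T_2),\qquad\nu(A)=\mathbb P(\text{some device sends},\ {\bf X}^+\in A).$$
The measure $\nu$ has mass at most $2p$ and is supported on the coordinate axes. As in (6),
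$$\mathbb Ef({\bf X})=\int\mathbb E_{\bf x}\sum_{n<\sigma}f({\bf W}_n)\,d\nu,\qquad\mathbb E[f({\bf Y})-f({\bf X})]=\int\big(\mathbb E_{\bf x}f({\bf W}_\sigma)-f({\bf x})\big)\,d\nu.\tag{7}$$

Write $\nu=p\omega\,\delta_{\bf 0}+\nu'$, where $\nu'$ comes from transmissions by exactly one device. Let $\Pi'$ be the part of the stationary law that $\nu'$ generates in the first formula of (7). Joint transmissions occur at rate $\int h\,d\nu=p\omega$, so
$$\int h\,d\nu'=p\omega\,(1-h({\bf 0})).\tag{8}$$

Define the residual and phase differences
$$U=X_1-X_2,\qquad D=\psi(X_1)-\psi(X_2).$$
We write $U',D'$ for the same functions of ${\bf Y}$, and $U_n,D_n$ for those of ${\bf W}_n$. Let $V=\mathbb E(D'-D)^2$. Then
$$\ell(D'-D)=(G_1-G_2)-(\xi_1-\xi_2),\qquad\xi_k=\chi(Y_k)-\chi(X_k).\tag{9}$$
By (6) and Lemma 2(c), $\mathbb E\xi_k^2=p\,\mathbb E_0\chi(W_T)^2=p/4+o(p)$.

**Lemma 3 (Balance identity):** Let $\Psi$ be the piecewise linear interpolation of $d\mapsto d^2$ at the integers. For every real $y$,
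$$V=\mathbb E[\Psi(D'-y)-\Psi(D-y)].\tag{10}$$

*Proof:* A reset changes a phase from $\pm1$ to $0$. By stationarity, $D'$ and $D$ therefore have the same law modulo one. The function $\Psi(d)-d^2$ has period one, so the right side of (10) equals $\mathbb E[(D'-y)^2-(D-y)^2]$. This is $V$, because $\mathbb E[D'\mid{\bf X}]=D$. ∎

**Lemma 4:** Let $\lambda(u)=\mathbb E|u+\sqrt{2\epsilon}\,G|-|u|\ge0$. For all ${\bf x}\in[-\tau,\tau]^2$,
$$\mathbb E_{\bf x}\sum_{n<\sigma}\lambda(U_n)\le C\eta,\qquad1-h({\bf x})\le C(|x_1-x_2|+\eta).\tag{11}$$
Moreover,
$$\ell\,\mathbb E[|D'|-|D|]=\mathbb E\lambda(U)+\mathcal O(p\sqrt\epsilon).\tag{12}$$

*Proof:* The first quantity in (11) equals $\mathbb E_{\bf x}|U_\sigma|-|U_0|$, which is at most $(2\epsilon\,\mathbb E_{\bf x}\sigma)^{1/2}\le C\eta$.

Put $J={\rm sgn}\,U'-{\rm sgn}\,U$, so that $JU'\ge0$. The martingale property and the monotonicity of $\psi$ give
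$$\lambda(U)=\mathbb E[JU'\mid{\bf X}],\qquad\mathbb E[|D'|-|D|\mid{\bf X}]=\mathbb E[JD'\mid{\bf X}].$$
The variables $G_1+G_2$ and $G_1-G_2$ are independent. With $\bar X=(X_1+X_2)/2$, it follows that
$$\mathbb E[D'\mid{\bf X},U']=\psi_a(\bar X+U'/2)-\psi_a(\bar X-U'/2).\tag{13}$$
Lemma 2(a) now yields $\mathbb E[|D'|-|D|\mid{\bf X}]\le C\lambda(U)/\tau$. Summing up to $\sigma$ gives $\mathbb E_{\bf x}|D_\sigma|\le C(|x_1-x_2|+\eta)/\tau$. On $\{T_1\ne T_2\}$, we have $|D_\sigma|\ge1-\psi(\tau)\ge c/\tau$. This proves (11).

For (12), substitute $\ell\psi_a(x)=x-\chi_a(x)$ in (13). When $J\ne0$, we have $|U'|\le|G_1-G_2|$. The contribution of $\chi_a$ is therefore at most $C\sqrt\epsilon\,\mathbb Ee^{-c(\tau-|\bar X|)}$. Since $|\bar X|\le\max_k|X_k|$, Lemma 1(c) bounds this by $Cp\sqrt\epsilon$. ∎

## Appendix B: Proof of Theorem 1

The hypotheses say that $\tau\to\infty$ and $\eta\to0$. If $\epsilon=0$, then $\omega=1$, so we assume $\epsilon>0$. On $[-2,2]$, we have $\Psi(d)=|d|+2(|d|-1)_+$. Hence (10) with $y=0$ reads
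$$V=\Lambda_0+2\Lambda_1,\tag{14}$$
where $\Lambda_0=\mathbb E[|D'|-|D|]$ and $\Lambda_1=\mathbb E[(|D'|-1)_+-(|D|-1)_+]$. We evaluate the three terms in turn.

We first record a moment bound. For ${\bf x}$ on an axis, put $u=\tau-|U_0|$. One of the two walks starts at distance $u$ from a threshold. Embed the walks in Brownian motions. The Burkholder–Davis–Gundy inequality and Lemma 1(b) then give, for $q>1$,
$$\mathbb E_{\bf x}\max_{n\le\sigma}|U_n-U_0|^q\le C_q\,\eta^q\,\frac{1+u}\tau.\tag{15}$$

**Step 1: the term $V$.** Let $\Gamma({\bf x})=\mathbb E[\xi_1\xi_2\mid{\bf X}={\bf x}]$. By (7),
$$\mathbb E[\xi_1\xi_2]=p\omega\,\mathbb E_{\bf 0}[\chi(W_{1,\sigma})\chi(W_{2,\sigma})]+\int\Gamma\,d\Pi'.\tag{16}$$

From ${\bf 0}$, the walks exit at the same time and on the same side with probability $1-\mathcal O(\eta)$. This follows from (11) and $\mathbb E_{\bf 0}U_\sigma^2\le C\eta^2$. On this event, $\chi(W_{1,\sigma})-\chi(W_{2,\sigma})=U_\sigma$. The variables $\chi(W_{k,\sigma})$ and $\chi(W_{k,T_k})$ have bounded fourth moments by Lemmas 1(a) and 2(a). By Lemma 2(c), the expectation $\mathbb E_{\bf 0}[\,\cdot\,]$ in (16) therefore tends to $1/4$.

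We next show that the integral in (16) is $o(p)$. Lemma 2(a) gives
$$|\Gamma({\bf x})|\le Ce^{-c(\tau-|x_1|)}e^{-c(\tau-|x_2|)}.$$
Fix $L\ge1$ and split the square into three regions.

- *Some coordinate is farther than $L$ from both thresholds.* By the Cauchy–Schwarz inequality and Lemma 1(c), this region contributes at most $Cpe^{-cL}$.
- *Both coordinates are within $L$ of the same threshold.* Here a joint transmission follows at the next step with probability at least $c_L$. By (8) and (11), the $\Pi'$-mass of the region is at most $c_L^{-1}\int h\,d\nu'\le C_Lp\eta$.
- *The coordinates are within $L$ of opposite thresholds.* For large $\tau$, reaching this region from an axis requires $|U_n-U_0|\ge\tau/2$. By (15) with $q=4$, this has probability at most $C\eta^4/\tau^4$. Since $\mathbb E_{\bf x}\sigma^2\le C\tau^4$, the Cauchy–Schwarz inequality bounds the $\Pi'$-mass by $Cp\eta^2$.

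Taking the limit first and then letting $L\to\infty$, we obtain $\mathbb E[\xi_1\xi_2]=p\omega/4+o(p)$. Since $\mathbb E(G_1-G_2)^2=2\epsilon=o(p)$, (9) gives
$$\ell^2V=\tfrac12\,p(1-\omega)+o(p).\tag{17}$$

**Step 2: the term $\Lambda_1$.** On the axes, $|D_0|\le1$. By (7) and Lemma 2(d),
$$0\le\Lambda_1=\int\mathbb E_{\bf x}(|D_\sigma|-1)_+\,d\nu\le\frac C\tau\int\mathbb E_{\bf x}(|U_\sigma-U_0|-u)_+\,d\nu.$$
We use $(y-u)_+\le y^qu^{1-q}$ and (15), with $q=3/2$ for $u\le1$ and $q=5$ for $u>1$. Under $\nu'$, the variable $u$ has density at most $Cp(1+u)$ by Lemma 1(c). The atom at the origin has $u=\tau$. Hence
$$\Lambda_1\le\frac{Cp\,\eta^{3/2}}{\tau^2}\left(\int_0^1u^{-1/2}\,du+\int_1^\infty u^{-2}\,du+1\right),\qquad\text{so}\qquad\ell^2\Lambda_1=o(p).\tag{18}$$

**Step 3: the term $\Lambda_0$.** By (7),
$$\mathbb E\lambda(U)=p\omega\,\mathbb E_{\bf 0}|U_\sigma|+\int\lambda(U)\,d\Pi'.$$
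By (11), there is an absolute $\delta>0$ such that, for small $\eta$, $h({\bf x})\ge1/2$ whenever $|x_1-x_2|\le\delta$. A walk from any ${\bf x}$ therefore visits $\{|U|\le\delta\}$ before $\sigma$ with probability at most $2h({\bf x})$. From its first visit on, it accumulates an expected total of $\lambda$ at most $C\eta$. For $|u|>\delta$, a fourth-moment bound gives $\lambda(u)\le C\epsilon^2$. Using (8) and (11),
$$\int\lambda(U)\,d\Pi'\le C\epsilon^2+C\eta\int h\,d\nu'\le C\epsilon^2+Cp\omega\eta^2.$$

It remains to evaluate $\mathbb E_{\bf 0}|U_\sigma|$. The mean of the two walks is independent of $U_n$ and has step variance $a^2\to1$. The time $\sigma$ is the first time at which the absolute value of this mean, plus $|U_n|/2$, exceeds $\tau$. Since $\epsilon\to0$, Donsker's theorem shows that $U_\sigma/(\sqrt2\,\eta)$ converges in law to $\sqrt{T_*}\,G$. Here $T_*$ is the exit time of a standard Brownian motion from $[-1,1]$, independent of $G$. The second moments are bounded, so the absolute first moments converge.

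The density of $T_*$ is $\frac\pi2\sum_{j\ge0}(-1)^j(2j+1)e^{-(2j+1)^2\pi^2t/8}$. Termwise integration gives $\mathbb E\sqrt{T_*}=4\sqrt2\,C_{\rm Cat}/\pi^{3/2}$. With $\mathbb E|G|=\sqrt{2/\pi}$,
$$\mathbb E_{\bf 0}|U_\sigma|=\Big(\frac{8\sqrt2\,C_{\rm Cat}}{\pi^2}+o(1)\Big)\eta=\Big(\frac\theta2+o(1)\Big)\eta.$$
Now $\ell p\eta=(1+o(1))\sqrt\epsilon$, while $\ell\epsilon^2$ and $\ell p\sqrt\epsilon$ are both $o(p)$. Thus (12) yields
$$\ell^2\Lambda_0=\Big(\frac\theta2+o(1)\Big)\omega\sqrt\epsilon+o(p).\tag{19}$$

Substituting (17)–(19) into (14) gives $\omega\big(p+(\theta+o(1))\sqrt\epsilon\big)=(1+o(1))\,p$, which is (3). ∎

## Appendix C: Proof of Theorem 2

Put $\alpha=\arccos(-\rho)$ and $\gamma=\pi/\alpha\in[1,2]$, so that the first term of (4) is $p^{\gamma/2}$.

By Theorem 1, there are absolute constants $\eta_0,\tau_0>0$ such that $\omega\asymp p/(p+\sqrt\epsilon)$ when $\eta\le\eta_0$ and $\tau\ge\tau_0$. In this range, $p/(p+\sqrt\epsilon)\ge c\sqrt p\ge cp^{\gamma/2}$, so (4) holds. If $\tau\le\tau_0$, then $p\ge c$, and (2) gives $p\le\omega\le1$, so (4) holds again. We may enlarge $\tau_0$ as needed.

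From now on, let $\eta\ge\eta_0$ and $\tau\ge\tau_0$. Set $b=\sqrt{\epsilon/2}$. Since $\pi-\alpha=2\arcsin b$, we have $0\le\gamma-1\le2b$, and hence $b^{1-\gamma}\asymp1$. Consequently,
$$b\eta^{-\gamma}\asymp p^{\gamma/2},\qquad p/\sqrt\epsilon\asymp b\eta^{-2}\le Cb\eta^{-\gamma}.$$
It therefore suffices to prove that $\omega\asymp b\eta^{-\gamma}$.

Introduce a complex coordinate $z$ by
$$\tau-x_1=a\,{\rm Re}\,z-b\,{\rm Im}\,z,\qquad\tau-x_2=a\,{\rm Re}\,z+b\,{\rm Im}\,z.$$
In this coordinate, ${\bf W}_n$ is a standard planar Brownian motion observed at integer times, and $U=2b\,{\rm Im}\,z$. The set $\{x_1,x_2\le\tau\}$ is the convex wedge $\mathcal W=\{|\arg z|\le\alpha/2\}$. The set $\{x_1,x_2\ge\tau\}$ is $-\mathcal W$.

**Step 1: leaving the wedge at its vertex.** Let $h_+(z)$ be the probability that the walk from $z\in\mathcal W$ lands in $-\mathcal W$ when it first leaves $\mathcal W$. Apply (2) to $f(y)=\mathbf 1\{y>\tau\}-\mathbf 1\{y<-\tau\}$. It shows that joint transmissions with opposite signs are no more likely than those with equal signs. By symmetry and (7),
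$$p\omega\le4\,\mathbb P(Y_1>\tau,Y_2>\tau)\le4\int h_+\,d\nu.\tag{20}$$

Let $R=R_0/b$ for a large absolute constant $R_0$, and let $F(z)={\rm Re}\,(z+R)^{-\gamma}$. This function is positive and harmonic in the interior of $\mathcal W-R$, which contains a disk of radius $aR$ around every point of $\mathcal W$. Harnack's inequality gives $|\nabla\log F|\le2/(aR)\le3/R_0$ on $\mathcal W$. Also, $\cos(\gamma\phi)\asymp\sin(\alpha/2-|\phi|)$ for $|\phi|<\alpha/2$. Therefore
$$F(z)\asymp\frac{R+\min_k(\tau-x_k)}{(R+|z|)^{\gamma+1}},\qquad z\in\mathcal W.\tag{21}$$

Run the Brownian motion from $z$ until it hits $\partial\mathcal W$ at a point $w$, and let $w'$ be its position at the next integer time. Since $F$ is bounded on $\mathcal W$, we have $\mathbb E_zF(w)=F(z)$. Given the path up to the hitting time, the following hold.

- By convexity, $\mathbb P(w'\in\mathcal W)\le1/2$.
- On $\{w'\in\mathcal W\}$, we have $F(w')\le F(w)e^{3|w'-w|/R_0}$. For large $R_0$, this gives $\mathbb E[F(w');w'\in\mathcal W]\le\frac34F(w)$.
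- At $w$, one of the quantities $\tau-x_k$ equals $2ab|w|$. Hence $\mathbb P(w'\in-\mathcal W)\le e^{-b^2|w|^2}\le CR^\gamma F(w)$, by (21).

Restarting whenever $w'\in\mathcal W$ and summing a geometric series gives $h_+\le CR^\gamma F$.

On the support of $\nu$, one of the $x_k$ vanishes. Thus $\min_k(\tau-x_k)\le\tau$ and $|z|\ge\max(\tau,|U|/2b)$. Since $R\asymp\tau/\eta\le C\tau$, (21) gives
$$h_+\le C\eta^{-\gamma}(1+|U|/\eta)^{-2}\quad\text{on the support of }\nu.\tag{22}$$

**Step 2: the upper bound.** We claim that
$$\nu(|U|\le r)\le Cpr/\tau\qquad\text{for }r\ge\eta.\tag{23}$$
This is clear for $r>\tau/2$, so let $r\le\tau/2$. By (9), $V\le C(\epsilon+p)/\tau^2\le C\epsilon p$.

The function $\Psi(d)-|d|$ is convex. Hence (10), (7), and Jensen's inequality give, for every real $y$ and every $n_0$,
$$V\ge\int\big(\mathbb E_{\bf x}|D_{\sigma\wedge n_0}-y|-|D_0-y|\big)\,d\nu,$$
where the integrand is non-negative. By Lemma 2(b), we can choose $s\asymp r/\tau$ such that $|U_0|\le r$ implies $|D_0|\le s$. The convex function $d\mapsto\int_{-2s}^{2s}|d-y|\,dy$ has second derivative $2$ on $(-2s,2s)$. Integrating over $y$ and using the martingale property, we obtain
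$$4sV\ge\int_{|U_0|\le r}\mathbb E_{\bf x}\min\big(|D_{\sigma\wedge n_0}-D_0|,s\big)^2\,d\nu.\tag{24}$$

Take $n_0=\lceil c_0\tau^2\rceil$ with $c_0$ small. In (24), both walks start in $[-\tau/2,\tau/2]$. By Kolmogorov's inequality, both remain in $[-3\tau/4,3\tau/4]$ up to time $n_0$ with probability at least $0.9$. Also, $|U_{n_0}-U_0|\ge c\eta$ with probability at least $0.6$. When both events occur, Lemma 2(a) gives
$$\ell\,|D_{n_0}-D_0|\ge c\eta-Ce^{-c\tau}\ge c\eta/2.$$
The integrand in (24) is therefore at least $c\epsilon$, which proves (23).

Summing (22) over dyadic ranges of $|U|/\eta$ and using (23), we get $\int h_+\,d\nu\le C\eta^{-\gamma}\,p\eta/\tau$. By (20), $\omega\le Cb\eta^{-\gamma}$.

**Step 3: the lower bound.** By (6) and Kolmogorov's inequality, $\mathbb P(|X_1|\le\tau/10)\ge c$. Divide $[-\tau/10,\tau/10]$ into $\lceil1/b\rceil$ equal intervals. By (2) and the Cauchy–Schwarz inequality, $X_1$ and $X_2$ lie in the same interval with probability at least $cb$. On this event,
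$$0.9\tau\le{\rm Re}\,z\le1.56\tau,\qquad|{\rm Im}\,z|\le0.1\tau.\tag{25}$$

Let $\Sigma$ be the interior of the sector $\{z:z-2\in\mathcal W,\ |z-2|\le1.8\tau\}$. On its closure, $|x_1|,|x_2|\le\tau-1$, so no device sends while the path stays there. The map $z\mapsto((z-2)/(1.8\tau))^\gamma$ takes $\Sigma$ conformally onto a half-disk, and it takes the region (25) into a fixed compact subset of the half-disk. Put $r_0=\min(1/b,\tau)$. By conformal invariance, Brownian motion started in (25) leaves $\Sigma$ within distance $r_0$ of the vertex with probability at least $c(r_0/\tau)^\gamma\ge c\eta^{-\gamma}$.

The Cranston–McConnell theorem [23] states that Brownian motion in a planar domain, conditioned by any positive harmonic function, has expected lifetime at most an absolute constant times the area of the domain. Given the exit just described, the exit time is therefore at most $C\tau^2$ with probability at least $1/2$.

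At such an exit point, $1\le\tau-x_k\le2a+2abr_0\le4$ for both $k$. With probability at least $c$, the path moves by less than $1$ until the next integer time, and both following increments exceed $5$. Both devices then send.

Thus the stationary chain makes a joint transmission within $C\tau^2$ steps with probability at least $cb\eta^{-\gamma}$. The expected number of joint transmissions in these steps is at most $C\tau^2p\omega\le C\omega$. Hence $\omega\ge cb\eta^{-\gamma}$, which completes the proof. ∎
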